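# At What Rate Does a Voting Rule Hide a Vote?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Announcing the winner of a deterministic election reveals a little about each of its $n$ votes, and *distributional differential privacy (DDP)* measures how much. Liu, Lu, Xia and Zikas proved a dichotomy for generalized scoring rules (GSRs) that satisfy three axioms: the exact parameter $\delta$ is $\Theta(n^{-1/2})$ under uniform votes and exponentially small under stable distributions. We drop the axioms and treat every distribution with full support. For every GSR with integer coefficients, on each residue class of $n$ modulo a fixed period, $\delta$ is either asymptotic to $An^{-k/2}$ for an integer $k\ge1$ or exponentially small. Every $k$ occurs, already for ranked pairs. We also compute the coefficient of $n^{-1/2}$ for every GSR, allowing non-identical voters. This yields a dichotomy over all full-support distributions for positional rules, maximin, Copeland and Bucklin, and it settles the case of STV under uniform votes.

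## 1 INTRODUCTION

A non-constant deterministic voting rule cannot be differentially private, because an observer who knows all the other ballots can sometimes read the last one off the result. DDP [Bassily et al., 2013] instead takes the observer's uncertainty about the other ballots as the source of randomness. At $\epsilon=0$, the least valid $\delta$ is the largest total variation distance between the laws of the winner under two different ballots of one voter.

Liu, Lu, Xia and Zikas [2020], henceforth LLXZ, called this quantity *exact DDP*. They studied it for i.i.d. votes whose law lies in a finite set $\Delta$. Their main theorem concerns GSRs that satisfy monotonicity, local stability and canceling-out. It gives $\delta=\Theta(n^{-1/2})$ if $\Delta$ contains the uniform distribution. It gives $\delta\le e^{-\Omega(n)}$ if every member of $\Delta$ is *stable*, meaning that small perturbations of it do not change the winner.

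This leaves out every close election other than the uniform one. It also leaves out non-monotone rules such as STV, for which LLXZ gave only numerical evidence. We therefore ask:

*Which privacy rates can a voting rule have, and what are the constants?*

### 1.1 OUR CONTRIBUTIONS

**Main Message 1: The possible polynomial rates are exactly the powers of $n^{-1/2}$, and any faster decay is exponential.**

**Theorem 4 (Classification, Informal).** *Fix any integer GSR and any finite $\Delta$, and let $\epsilon=t/\sqrt n$ with $t\ge0$. On each residue class of $n$ modulo some period, either $\delta\sim An^{-k/2}$ with $A>0$ and $k$ a positive integer, or $\delta\le e^{-\Omega(n)}$.*

**Theorem 5 (Every Exponent Occurs, Informal).** *For ranked pairs with at least $12k-6$ candidates, there are distributions arbitrarily close to uniform at which $\delta=\Theta(n^{-k/2})$.*

Ranked pairs is one of the rules to which LLXZ apply their theorem. Their two rates therefore cannot describe all distributions, even for the rules they cover. For many other rules, two rates do suffice.

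**Main Message 2: For many common rules the dichotomy holds at every distribution, and the leading constant can be computed.**

Theorem 1 gives $\lim\sqrt n\,\delta$ for every GSR, including those with real coefficients, and for independent votes that need not be identically distributed. It has three consequences.

- For positional rules, maximin, Copeland and Bucklin, $\delta=\Theta(n^{-1/2})$ at *every* unstable distribution (Theorem 2).
- STV, Coombs and Baldwin have $\delta\sim Cn^{-1/2}$ with $C>0$ under uniform votes. So does every rule in the theorem of LLXZ (Theorem 3).
- The constants that LLXZ fitted for $n\le50$ can be replaced by exact limits (Table 1). For large $n$, STV is more private than maximin, which reverses the fitted order.

| | Borda | Maximin | STV | Plurality | 2-approval |
|---|---|---|---|---|---|
| $\lim 1/(n\delta^2)$ | $4\pi/9\approx1.396$ | $\approx1.491$ | $\approx1.585$ | $16\pi/27\approx1.862$ | $16\pi/27\approx1.862$ |
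| Fit of LLXZ | 1.347 | 1.553 | 1.495 | 1.717 | 1.786 |

*Table 1: Three candidates, uniform votes, $\epsilon=0$. Larger values mean more privacy.*

### 1.2 RELATED WORK

The closest later results are those of Xia [2021; 2023] on the probability that an election is tied, or can be changed by a few voters, under independent non-identical votes. They imply $\delta=O(n^{-1/2})$ for all GSRs. They do not by themselves bound $\delta$ from below, because $\delta$ is a *difference* of probabilities and pivotal events can cancel. In Theorem 5, a voter is pivotal with probability $\Theta(n^{-1/2})$ for every $k$. Smoothed differential privacy [Liu et al., 2021] likewise bounds DDP only from above. Other recent work adds noise to the rule [Hillebrand et al., 2026].

Several of our ingredients come from elsewhere. Theorem 1 uses the privacy blanket of Balle et al. [2019]. Shvets [2026] finds the Gaussian privacy curve of a whole shuffled histogram on the same scale $\epsilon\asymp n^{-1/2}$. Saddle-point methods were applied to Condorcet probabilities by Caizergues et al. [2025], and optimal truncation of asymptotic series is classical.

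Ranked pairs is P-complete [Csar et al., 2018], so it is known to simulate circuits. Our gadget uses the greedy independent set encoding of Cook [1985] and a variant of McGarvey's [1953] theorem. The argument for STV is a version of Woodall's [1997] mono-add-plump property. The Gaussian model of positional scores in Appendix C appears in Pritchard and Wilson [2009].

### 1.3 DISCUSSIONS

**Technical contributions.** The main difficulty is cancellation. We rule it out for many rules by finding a direction along which a function of the winner is monotone. For general rules, we expand winning probabilities to all orders, with an error bound that is uniform in the order. This uniformity excludes intermediate rates such as $e^{-\sqrt n}$.

**Generality of our setting.** As in LLXZ, the number of candidates is fixed and all distributions have full support. Theorem 4 assumes integer coefficients and i.i.d. votes, while Theorem 1 assumes neither. We take $\epsilon=t/\sqrt n$ because LLXZ already showed that $\delta$ is exponentially small for fixed $\epsilon>0$.

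## 2 PRELIMINARIES

Let $\mathcal U$ be a set of $q\ge2$ possible votes and $\mathcal R$ a finite set of outcomes. For named rules, $\mathcal U$ consists of the rankings of $m\ge2$ candidates, $\mathcal R$ is the set of candidates, and ties are broken by a fixed order.

Let $e_x\in\mathbb R^{\mathcal U}$ be the unit vector of the vote $x$. The histogram of votes $X_1,\dots,X_n$ is $N=\sum_ie_{X_i}$. A *weighted profile* is a nonzero nonnegative vector in $\mathbb R^{\mathcal U}$. We write $\Pi$ for the set of distributions on $\mathcal U$ with full support, $u$ for the uniform distribution, and $\mathcal Z=\{z:\sum_xz_x=0\}$.

**Definition 1 (GSR [Xia and Conitzer, 2008], hyperplane form).** A GSR is given by nonzero vectors $h_1,\dots,h_R\in\mathbb R^{\mathcal U}$ and a map $g:\{+,0,-\}^R\to\mathcal R$, through
$$M(P)=g(\operatorname{sgn}(h_1\cdot P),\dots,\operatorname{sgn}(h_R\cdot P)).$$
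It is an *integer GSR* if the $h_j$ can be chosen in $\mathbb Z^{\mathcal U}$.

Positional rules with rational scores, maximin, Copeland, Bucklin, ranked pairs, Schulze and STV are all integer GSRs.

**Definition 2 (Local rule).** Fix $\mu\in\Pi$, and call $h_j$ *active* if $h_j\cdot\mu=0$. The local rule $M_\mu(z)$ is the value of $M(\mu+\eta z)$ for all sufficiently small $\eta>0$. The distribution $\mu$ is *stable* if $M$ is constant near $\mu$, and *unstable* otherwise.

Thus $M_\mu(z)$ uses the sign of $h_j\cdot z$ for active $h_j$, and the sign of $h_j\cdot\mu$ for the others. We use the following facts.

- $M_\mu$ is invariant under positive scaling and under adding multiples of $\mu$. Hence $\mu$ is stable exactly when $M_\mu$ is constant on $\mathcal Z$.
- $M_\mu$ is locally constant off the active hyperplanes. No active $h_j$ vanishes on $\mathcal Z$, since $\mathcal Z$ and $\mu$ span $\mathbb R^{\mathcal U}$.
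- $M(N)=M_\mu(N)$ whenever $N/n$ is close enough to $\mu$. By Hoeffding's inequality, this fails with probability $e^{-\Omega(n)}$ for independent votes whose average law tends to $\mu$.

## 3 DISTRIBUTIONAL DIFFERENTIAL PRIVACY: THE LEADING TERM

**Definition 3 (Exact DDP).** Let the votes be independent with laws $\vec\mu\in\Pi^n$, and put $Q_i^x(c)=\Pr(M(N)=c\mid X_i=x)$. The least $\delta$ such that $Q_i^x(S)\le e^\epsilon Q_i^{x'}(S)+\delta$ for all $i,x,x'$ and $S\subseteq\mathcal R$ is
$$\delta_n(\epsilon,\vec\mu)=\max_{i,x,x'}\sum_{c\in\mathcal R}\big(Q_i^x(c)-e^\epsilon Q_i^{x'}(c)\big)_+.\tag{1}$$

For i.i.d. votes we write $\delta_n(\epsilon,\mu)$ and drop the index $i$. For $\Delta\subseteq\Pi$, let
$$\delta_n(\epsilon,\Delta)=\sup_{\mu\in\Delta}\delta_n(\epsilon,\mu),\qquad \tilde\delta_n(\epsilon,\Delta)=\sup_{\vec\mu\in\Delta^n}\delta_n(\epsilon,\vec\mu).$$
The main theorem of LLXZ concerns $\delta_n(0,\Delta)$.

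A single vote with law $\nu$ has covariance $\Sigma(\nu)=\operatorname{diag}(\nu)-\nu\nu^\top$. If all entries of $\nu$ are at least $\lambda$, then $z^\top\Sigma(\nu)z\ge\lambda|z|^2$ on $\mathcal Z$. Given $\mu$ and a centered Gaussian vector $G$ in $\mathcal Z$ whose covariance $\Sigma$ is invertible on $\mathcal Z$, define
$$\gamma_c=\Pr(M_\mu(G)=c),$$
$$D_c(v)=\frac{d}{d\eta}\Big|_{\eta=0}\Pr(M_\mu(G+\eta v)=c)=\mathbb E\big[\mathbf 1\{M_\mu(G)=c\}\,v^\top\Sigma^{-1}G\big]\qquad(v\in\mathcal Z).$$
The last equality comes from differentiating the Gaussian density.

**Theorem 1 (Leading Term).** *Let $M$ be any GSR. For each $n$, let the votes be independent with laws $\vec\mu_n=(\mu_{n,1},\dots,\mu_{n,n})$, all of whose entries are at least $\lambda>0$. Then $\delta_n(0,\vec\mu_n)\le(2\lambda n)^{-1/2}$.*

*Suppose also that $\sum_i\mu_{n,i}=n\mu+o(\sqrt n)$ and $\frac1n\sum_i\Sigma(\mu_{n,i})\to\Sigma$. Then for every $t\ge0$,*
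$$\lim_{n\to\infty}\sqrt n\,\delta_n(t/\sqrt n,\vec\mu_n)=C(t):=\max_{x,x'}\sum_c\big(D_c(e_x-e_{x'})-t\gamma_c\big)_+.$$

*Proof.* Fix a voter $i=i(n)$ and votes $x\ne x'$, and let $v=e_x-e_{x'}$. Each $\mu_{n,j}$ is a mixture in which $u$ has weight $q\lambda$. Mark the voters $j\ne i$ whose votes come from this component. Also mark voter $i$ and give her a uniform vote, which does not affect $Q_i^x$. Let $B$ be the set of marked voters, and put
$$T_n=\sum_{j\in B}\big(\mathbf 1\{X_j=x\}-\mathbf 1\{X_j=x'\}\big),\qquad W_n=\frac{q\sqrt n\,T_n}{|B|}.$$
Given $B$, the marked votes are i.i.d. uniform and independent of the others. Since $N$ is symmetric in them,
$$\sqrt n\,\big(Q_i^x(c)-Q_i^{x'}(c)\big)=\mathbb E[\mathbf 1\{M(N)=c\}W_n].\tag{2}$$
As $|B|-1$ is binomial with parameters $n-1$ and $q\lambda$, we have $\mathbb E[1/|B|]\le1/(nq\lambda)$. Therefore
$$\mathbb EW_n^2=2qn\,\mathbb E[1/|B|]\le2/\lambda.$$
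By (2), the total variation distance between $Q_i^x$ and $Q_i^{x'}$ is at most $\mathbb E|W_n|/(2\sqrt n)$. This proves the first claim.

Let $G_n=(N-n\mu)/\sqrt n$. By the central limit theorem for bounded independent summands, $(G_n,T_n/\sqrt n)$ converges in law to a centered Gaussian pair $(G,T)$ with $\operatorname{Cov}(G,T)=\lambda v$. Also $|B|/n\to q\lambda$ in probability, so $(G_n,W_n)$ converges in law to $(G,T/\lambda)$.

With probability tending to one, $M(N)=M_\mu(G_n)$. The rule $M_\mu$ is almost surely locally constant at $G$, and the $W_n$ are uniformly integrable. Hence (2) tends to $\mathbb E[\mathbf 1\{M_\mu(G)=c\}T/\lambda]$. This equals $D_c(v)$, because $\mathbb E[T\mid G]=\lambda v^\top\Sigma^{-1}G$.

The central limit theorem also gives $Q_i^{x'}(c)\to\gamma_c$. Thus
$$\sqrt n\,\big(Q_i^x(c)-e^{t/\sqrt n}Q_i^{x'}(c)\big)\to D_c(v)-t\gamma_c.$$
The sequence $i(n)$ was arbitrary, so the result follows from (1). ∎

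For i.i.d. votes $\Sigma=\Sigma(\mu)$, and we write $C(t,\mu)$ for the limit. Since $\sum_cD_c=0$ and the vectors $e_x-e_{x'}$ span $\mathcal Z$, we have $C(0)>0$ exactly when some linear form $D_c$ is nonzero. The next lemma gives a test for this that does not depend on $\Sigma$.

**Lemma 1 (Monotone direction).** *Let $v\in\mathcal Z$ and $f:\mathcal R\to\mathbb R$. Suppose that $\eta\mapsto f(M_\mu(z+\eta v))$ is nondecreasing for every $z\in\mathcal Z$, and non-constant for a set of $z$ of positive measure. Then $C(0)>0$.*

*Proof.* Put $F=f\circ M_\mu$, $\beta=v^\top\Sigma^{-1}v$ and $\xi=v^\top\Sigma^{-1}G/\beta$. The variable $\xi$ is symmetric and independent of $G'=G-\xi v$. Hence
$$\sum_cf(c)D_c(v)=\frac\beta2\,\mathbb E\Big[|\xi|\big(F(G'+|\xi|v)-F(G'-|\xi|v)\big)\Big].$$
The integrand is nonnegative. With positive probability $F$ is non-constant on the line $G'+\mathbb Rv$, and then the integrand is positive for all large $|\xi|$. So some $D_c(v)\ne0$. ∎

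## 4 EXACT PRIVACY OF VOTING RULES: WHERE THE DICHOTOMY HOLDS

Suppose the ranking $V$ arises from $W$ by moving $a$ up one place, past $b$. We call $v=e_V-e_W$ a *swap vector*, and set $f_v(a)=1$, $f_v(b)=-1$ and $f_v(c)=0$ otherwise. Swap vectors span $\mathcal Z$, because adjacent swaps connect all rankings.

**Definition 4 (Swap-responsiveness).** A rule is *swap-responsive* if, for every swap vector $v$ and all weighted profiles $P$ and $P'=P+\eta v$ with $\eta>0$,
$$M(P')\ne M(P)\quad\Longrightarrow\quad f_v(M(P'))>f_v(M(P)).$$

**Example 1.** Positional rules, maximin, Copeland and Bucklin each elect a candidate with the best score. (For Bucklin, the score is the first depth at which the candidate has a majority, possibly refined by the size of that majority.) A swap weakly improves the score of $a$, weakly worsens that of $b$, and leaves the other scores unchanged. So if the winner changes, either the new winner is $a$ or the old winner is $b$. In both cases $f_v$ increases, so these rules are swap-responsive.

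**Theorem 2 (Dichotomy at Every Distribution).** *Let $M$ be a swap-responsive GSR and let $\Delta\subseteq\Pi$ be compact.*

*(a) If $\Delta$ contains an unstable distribution, then $\delta_n(0,\Delta)=\Theta(n^{-1/2})$. Otherwise $\delta_n(0,\Delta)\le e^{-\Omega(n)}$.*

*(b) If the convex hull of $\Delta$ contains an unstable distribution, then $\tilde\delta_n(0,\Delta)=\Theta(n^{-1/2})$. Otherwise $\tilde\delta_n(0,\Delta)\le e^{-\Omega(n)}$.*

*(c) If $M$ is also an integer GSR and $\mu\in\Pi$ is stable, then*
$$\limsup_{n\to\infty}\tfrac1n\ln\delta_n(0,\mu)=-\inf\{\mathrm{KL}(\nu\|\mu):\nu\text{ a distribution on }\mathcal U,\ M(\nu)\ne M(\mu)\}.$$

*Proof.* We first show that $C(0)=0$ forces $\mu$ to be stable, whatever $\Sigma$ is. Since $\mu$ has full support, $M_\mu$ inherits the implication of Definition 4 on all of $\mathcal Z$.

Suppose $C(0)=0$. For each swap vector $v$, Lemma 1 with $f=f_v$ shows that $M_\mu$ is constant on almost every line in direction $v$. Choose a basis of $\mathcal Z$ made of swap vectors. By Fubini's theorem, $M_\mu$ equals a constant $c$ almost everywhere, and hence everywhere off the active hyperplanes.

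If $M_\mu$ is not identically $c$, take $z\in\mathcal Z$ with $M_\mu(z)\ne c$ that lies on as few active hyperplanes as possible. Choose a swap vector $v$ not parallel to one of these hyperplanes. For small $\eta>0$, both points $z\pm\eta v$ lie on fewer active hyperplanes, so both have winner $c$. Then $f_v(c)<f_v(M_\mu(z))<f_v(c)$, a contradiction. So $\mu$ is stable.

*Parts (a) and (b).* Theorem 1 now gives both polynomial upper bounds and the lower bound in (a). For the lower bound in (b), write the unstable distribution as a finite convex combination $\sum_l\alpha_l\nu_l$ with $\nu_l\in\Delta$. Give $\alpha_ln+O(1)$ voters the law $\nu_l$, and apply Theorem 1 with $\Sigma=\sum_l\alpha_l\Sigma(\nu_l)$.

If a compact set consists of stable distributions, there is $\rho>0$ such that $M$ is constant on the $\rho$-ball around each of its points. Apply this to $\Delta$ or to its convex hull. Hoeffding's inequality then gives the exponential bounds.

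*Part (c).* Let $c=M(\mu)$. By the method of types [Cover and Thomas, 2006, Chapter 11], a histogram $N$ of $n$ votes has probability between $(n+1)^{-q}e^{-n\mathrm{KL}(N/n\|\mu)}$ and $e^{-n\mathrm{KL}(N/n\|\mu)}$. There are at most $(n+1)^q$ histograms, so the upper bound follows from
$$\delta_n(0,\mu)\le\max_x\,(1-Q^x(c))\le\frac{\Pr(M(N)\ne c)}{\min_x\mu_x}.$$

For the lower bound, let $M(\nu)\ne c$. Rational points are dense among the distributions with the same signs and support as $\nu$, and KL is continuous. So we may take $\nu$ rational and restrict to $n$ for which $n\nu$ is integral.

Round $n+1$ equally spaced points of the segment from $n\nu$ to $n\mu$ to histograms, and join consecutive ones by $O(1)$ swaps. The resulting path stays within $O(1)$ of the segment. For large $n$ it ends with winner $c$, so some step from $N'+e_W$ to $N'+e_V$ changes the winner.

Let $v=e_V-e_W$. The difference $f_v(M(\cdot+e_V))-f_v(M(\cdot+e_W))$ is nonnegative, and it is at least $1$ at $N'$. Since $|f_v|\le1$,
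$$2\delta_n(0,\mu)\ge\Pr(\text{the other }n-1\text{ votes have histogram }N')\ge e^{-n\mathrm{KL}(\nu\|\mu)-o(n)}.$$
The last step uses convexity, which gives $\mathrm{KL}(\cdot\|\mu)\le\mathrm{KL}(\nu\|\mu)$ on the segment from $\nu$ to $\mu$. ∎

An *elimination rule* repeatedly removes the lowest-scoring candidate, using a non-constant, nonincreasing scoring vector for each number of remaining candidates. STV, Coombs and Baldwin are examples.

We also recall the three axioms of LLXZ. We read them on weighted profiles, as the third one requires.

- *Canceling-out:* adding one copy of each ranking preserves the winner.
- *Monotonicity:* raising the winner in some votes preserves the winner.
- *Local stability:* for some $a$, and some $V$ obtained from $W$ by raising $a$, a nonempty open set of profiles $P$ satisfies $M(P)\ne a=M(P+P_W(e_V-e_W))$.

**Theorem 3 (Uniform Votes).** *Let $M$ be an elimination rule, or a GSR satisfying these three axioms. Then $\delta_n(0,u)\sim C(0,u)\,n^{-1/2}$ with $C(0,u)>0$.*

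*Proof.* In both cases we apply Lemma 1 with $f$ the indicator of a candidate $a$.

For an elimination rule, every score comparison is tied at $u$, so $M_u=M$. Fix any $a$, let $u_a$ be uniform on the rankings with $a$ first, and take $v=u_a-u$. In any round that contains $a$, adding $\eta v$ with $\eta>0$ changes all other scores equally and gives $a$ a gain over them proportional to $\eta$. So if $a$ wins at $z$, the same eliminations occur at $z+\eta v$. Moreover, $a$ wins for large $\eta$ and is eliminated first for very negative $\eta$. Lemma 1 applies.

In the second case, canceling-out gives $M(P)=M(P+kqu)=M_u(P)$ for every weighted profile $P$ and all large integers $k$. Take $a$ and $v=e_V-e_W$ from local stability. Monotonicity gives the first hypothesis of Lemma 1. The open set in local stability, projected onto $\mathcal Z$ along $u$, gives the second. ∎

The exponential bound in Theorem 2(a) did not use swap-responsiveness. Together with Theorems 1 and 3, it therefore recovers the main theorem of LLXZ in full.

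## 5 EXACT PRIVACY OF VOTING RULES: GENERAL CASE

We now state our main result, which assumes no axioms.

**Theorem 4 (Classification of Exact DDP).** *Let $M$ be an integer GSR, let $\Delta\subseteq\Pi$ be finite, and let $t\ge0$. There is an integer $p\ge1$ such that, on each residue class of $n$ modulo $p$, one of the following holds:*

- *$\delta_n(t/\sqrt n,\Delta)=An^{-k/2}\big(1+O(n^{-1/2})\big)$ for some $A>0$ and some integer $k\ge1$;*
- *$\delta_n(t/\sqrt n,\Delta)\le e^{-\Omega(n)}$.*

*If $\max_{\mu\in\Delta}C(t,\mu)>0$, then every class has $k=1$ and $A$ equals this maximum. Otherwise no class has $k=1$.*

**Example 2 (Residue classes are needed).** Let the votes be uniform on $\{\pm1\}^2$. Elect $a$ if the first coordinates sum to zero and the second coordinates have a positive sum, and elect $b$ otherwise. For odd $n$ we have $\delta_n(0,u)=0$, although $u$ is unstable. For even $n$ we have $\delta_n(0,u)=\Pr(S=1)^2\sim2/(\pi n)$, where $S$ is a sum of $n-1$ independent fair signs.

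### 5.1 OUR TOOL: EXPANSIONS THAT ARE UNIFORM IN THE ORDER

**Definition 5 (Regular sequences).** A real sequence $(a_n)$ is *regular* if there are constants $B,K,\kappa,n_0>0$, a period $p$, and real numbers $\alpha_j(n)$ that depend only on $j$ and $n\bmod p$, such that
$$\Big|a_n-\sum_{j=0}^{J-1}\alpha_j(n)n^{-j/2}\Big|\le B\Big(\frac{KJ}n\Big)^{J/2}+Be^{-\kappa n}\qquad\text{for all }J\ge1,\ n\ge n_0.\tag{3}$$

Regular sequences form a vector space, which contains all exponentially small sequences.

**Lemma 2 (Gap).** *On each residue class modulo $p$, a regular sequence either equals $\alpha n^{-k/2}+O(n^{-(k+1)/2})$ for some $\alpha\ne0$ and integer $k\ge0$, or is exponentially small.*

*Proof.* If some coefficient is nonzero on the class, let $\alpha_k$ be the first one and take $J=k+1$ in (3). Otherwise take $J=\lfloor n/(eK)\rfloor$, which gives $|a_n|\le Be^{-J/2}+Be^{-\kappa n}$. ∎

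**Lemma 3 (Orthant probabilities, proof in Appendix A).** *Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathbb Z^d$, with finite support, mean zero and nonsingular covariance. For all $y\in\mathbb Z^d$ and $t\ge0$, the sequence*
$$e^{t/\sqrt n}\,\Pr(y+Y_1+\dots+Y_{n-1}\in\mathbb Z_{\ge0}^d)$$
*is regular.*

### 5.2 PROOF OF THEOREM 4

Fix $\mu\in\Delta$. If no $h_j$ is active, then $\mu$ is stable and $\delta_n(t/\sqrt n,\mu)$ is exponentially small. Otherwise, let $H$ be a matrix whose $d$ rows form a maximal linearly independent set of active vectors.

Every active vector is a rational combination of these rows. So $M_\mu(z)$ depends only on the sign cell of $Hz$ in an arrangement of rational hyperplanes through the origin of $\mathbb R^d$. The arrangement includes the coordinate hyperplanes, so the closure of each cell is a pointed rational cone. Triangulating these cones partitions $\mathbb R^d$ into finitely many sets of the form
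$$\{\ell_1>0,\dots,\ell_r>0,\ \ell_{r+1}=\dots=\ell_d=0\},\qquad0\le r\le d,$$
on each of which the winner is constant. Here $\ell_1,\dots,\ell_d$ are linearly independent integer forms.

Consider one such set, and let $L$ be the integer matrix with rows $\ell_iH$. It has rank $d$, and $L\mu=0$. The vectors $Le_{X_i}$ therefore have mean zero. Their covariance is nonsingular: if $\theta^\top Le_{X_i}=0$ almost surely, then $\theta^\top L=0$ by full support, so $\theta=0$.

For an integer $z$,
$$\mathbf 1\{z>0\}=\mathbf 1\{z\ge1\},\qquad\mathbf 1\{z=0\}=\mathbf 1\{z\ge0\}-\mathbf 1\{z\ge1\}.$$
So, given $X_1=x$, the probability that $HN$ lies in our set is a finite signed sum of the orthant probabilities in Lemma 3. Replacing $M_\mu$ by $M$ changes probabilities by $e^{-\Omega(n)}$. It follows that every sequence
$$Q^x(c)-e^{t/\sqrt n}Q^{x'}(c)$$
is regular.

Let $p$ be a common period of these finitely many sequences, over all $\mu\in\Delta$, and fix a residue class. By Lemma 2, the positive part of each sequence is either exponentially small (possibly zero) or of the form $An^{-k/2}(1+O(n^{-1/2}))$ with $A>0$ and $k\ge0$ an integer. This alternative is preserved by finite sums and maxima. By (1), it holds for $\delta_n(t/\sqrt n,\Delta)$.

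Finally, Theorem 1 gives $\sqrt n\,\delta_n(t/\sqrt n,\Delta)\to\max_{\mu\in\Delta}C(t,\mu)$. This excludes $k=0$ and proves the claims about $k=1$. ∎

### 5.3 EVERY EXPONENT OCCURS FOR RANKED PAIRS

Ranked pairs considers the majority edges in decreasing order of margin, with ties broken by a fixed order on edges. It locks each edge unless that would create a cycle. When all margins are nonzero, the locked graph has a unique source, which is the winner.

**Theorem 5 (Every Exponent Occurs, proof in Appendix B).** *Let $k\ge1$ and $m\ge12k-6$. For ranked pairs on $m$ candidates, every neighborhood of $u$ contains some $\mu\in\Pi$ with*
$$\delta_n(0,\mu)\sim2\cdot3^{k-1}(\pi n)^{-k/2}.$$

The construction makes $k$ pairs of edges tie in expectation, and arranges the other edges so that the winner is the parity of the ways these ties break. Changing one ballot can flip any one of the $k$ bits, but the other bits mask the flip. Each of them reduces the leakage by a factor of order $n^{-1/2}$.

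## 6 CONCRETE VALUES OF THE PRIVACY PARAMETERS

Write $C=C(0,u)$, and let $E_m$ be the expected maximum of $m$ independent standard normal variables.

**Proposition 1 (Constants under Uniform Votes, proof in Appendix C).** *A positional rule with non-constant scores $s_1\ge\dots\ge s_m$, mean $\bar s$ and median $s_*$ has*
$$C=\frac{E_m}{\sqrt{m-1}}\cdot\frac{\sum_r|s_r-s_*|}{\big(\sum_r(s_r-\bar s)^2\big)^{1/2}}.$$
*For $m\ge3$, the minimum over positional rules is $E_m\sqrt m/(m-1)$, attained only by plurality and veto. For $m=3$,*
$$C_{\rm STV}=\frac{3\sqrt{3/2}\,\arccos\sqrt{3/5}+4\arccos(-4/5)}{(2\pi)^{3/2}},\qquad C_{\rm Maximin}=\frac{8\pi/3+3\sqrt6\,\arccos\sqrt{2/3}}{(2\pi)^{3/2}}.$$

With $E_3=3/(2\sqrt\pi)$, these formulas give Table 1. For three candidates and large $n$, the order from most to least private is

**Plurality ≈ 2-approval ▷ STV ▷ Maximin ▷ Borda,**

where ≈ means equal leading constants. As $m$ grows, the ratio of Borda's constant to plurality's is asymptotic to $\sqrt{3m}/2$.

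## 7 SUMMARY AND FUTURE WORK

We classified the exact DDP of integer GSRs at all full-support distributions, showed that every half-integer power occurs, and computed the leading constant for every GSR. We do not know whether Theorem 4 holds for irrational hyperplanes, how large $k$ can be for ranked pairs with a given number of candidates, or which exponents STV attains away from the uniform distribution. Correlated votes also remain open.

## Appendix A: Proof of Lemma 3

Call the sequence $a_n$. Put $s=n^{-1/2}$, $\vec1=(1,\dots,1)$ and $\phi(z)=\mathbb Ee^{z\cdot Y_1}$ for $z\in\mathbb C^d$. Let $\Sigma_Y$ be the covariance of $Y_1$ and $\beta>0$ its least eigenvalue. We have
$$a_n=\frac{e^{ts}}{(2\pi)^d}\int_{(\mathbb R/2\pi\mathbb Z)^d}\frac{\phi(z)^{n-1}e^{z\cdot y}}{\prod_l(1-e^{-z_l})}\,d\theta,\qquad z=s\vec1+i\theta.\tag{4}$$
To check this, expand each $1/(1-e^{-z_l})$ as a geometric series and integrate term by term.

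**Step 1: Localization.** Let $\Gamma$ be the set of points $\omega$ of the torus with $|\phi(i\omega)|=1$. Equivalently, $e^{i\omega\cdot Y_1}$ is almost surely equal to a constant $\chi_\omega$. Differences of support points span $\mathbb R^d$, so $\Gamma$ is a finite group. With $p=|\Gamma|$, we have $\chi_\omega^p=1$ and $\phi(z+i\omega)=\chi_\omega\phi(z)$.

Define $\psi=\log\phi$ with $\psi(0)=0$, and
$$A_\omega(z)=\frac{e^{z\cdot y}}{\phi(z)}\prod_l\frac{z_l}{1-e^{-i\omega_l-z_l}}.$$
These functions are holomorphic near $0$, and $\psi(z)=\frac12z^\top\Sigma_Yz+O(|z|^3)$. Choose $0<r<1$ so that they are holomorphic on a neighborhood of $\{|z|\le r\}$, the $r$-balls around the points of $\Gamma$ are disjoint, and
$$\big|\psi(z)-\tfrac12z^\top\Sigma_Yz\big|\le\tfrac\beta4|z|^2\qquad(|z|\le r).\tag{5}$$

Outside the $r/4$-balls around $\Gamma$, compactness gives $|\phi(s\vec1+i\theta)|\le1-c$ for some $c>0$ and all small $s$. Each factor in the denominator of (4) has modulus at least $1-e^{-s}\ge s/2$. So this region contributes $O(e^{-\kappa n})$ for some $\kappa>0$.

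In the ball around $\omega$, substitute $z=i\omega+s\zeta$ with $\zeta=\vec1+i\xi$ and $\xi\in\mathbb R^d$. Its contribution is
$$\frac{\chi_\omega^{n-1}e^{i\omega\cdot y}}{(2\pi)^d}\int_{|\xi|\le r/(4s)}F_\omega(s,\zeta)\,\frac{d\xi}{\zeta_1\cdots\zeta_d},$$
where
$$F_\omega(\sigma,\zeta)=\exp\big(\sigma^{-2}\psi(\sigma\zeta)+t\sigma\big)A_\omega(\sigma\zeta).$$

**Step 2: Cauchy estimates.** Fix $\zeta$, and note that $|\zeta|^2=d+|\xi|^2\ge1$. Since $\psi$ vanishes to second order at $0$, the function $F_\omega(\cdot,\zeta)$ is holomorphic on the complex disc $|\sigma|\le r/|\zeta|$. Also
$$\operatorname{Re}(\zeta^\top\Sigma_Y\zeta)=\vec1^\top\Sigma_Y\vec1-\xi^\top\Sigma_Y\xi\le\vec1^\top\Sigma_Y\vec1+\beta d-\beta|\zeta|^2.$$
Together with (5), this gives $|F_\omega|\le B_0e^{-\beta|\zeta|^2/4}$ on the disc, with $B_0$ independent of $\zeta$. By Cauchy's inequality, the Taylor coefficients in $\sigma$ satisfy
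$$|F_{\omega,j}(\zeta)|\le B_0e^{-\beta|\zeta|^2/4}(|\zeta|/r)^j.$$

**Step 3: The remainder.** Take $n$ large enough that $s\sqrt d\le r/4$, and put $\tau=s|\zeta|/r$. If $|\xi|\le r/(4s)$, then $\tau\le1/2$ and $\sum_{j\ge J}\tau^j\le2\tau^J$. Otherwise $\tau>1/4$ and $\sum_{j<J}\tau^j\le2(4\tau)^J$. So for all $\xi$ and all $J\ge1$,
$$\Big|\mathbf 1\{|\xi|\le\tfrac r{4s}\}F_\omega(s,\zeta)-\sum_{j<J}F_{\omega,j}(\zeta)s^j\Big|\le2B_0e^{-\beta|\zeta|^2/4}\Big(\frac{4s|\zeta|}r\Big)^J.$$

Now integrate against $d\xi/|\zeta_1\cdots\zeta_d|$, using $|\zeta_l|\ge1$ and $|\zeta|^Je^{-\beta|\zeta|^2/8}\le(4J/\beta)^{J/2}$. The result is at most $B_1(KJ/n)^{J/2}$, where $K=64/(\beta r^2)$ and $B_1$ is independent of $J$ and $n$. Summing over $\omega$ proves (3) with
$$\alpha_j(n)=\operatorname{Re}\sum_{\omega\in\Gamma}\frac{\chi_\omega^{n-1}e^{i\omega\cdot y}}{(2\pi)^d}\int_{\mathbb R^d}F_{\omega,j}(\zeta)\,\frac{d\xi}{\zeta_1\cdots\zeta_d}.$$
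These coefficients depend on $n$ only through $n\bmod p$. ∎

## Appendix B: Proof of Theorem 5

**Step 1: A circuit.** Take input nodes $y_j,\bar y_j$ for $1\le j\le k$. The four gates
$$g_1=\mathrm{NOR}(A,B),\quad g_2=\mathrm{NOR}(A,g_1),\quad g_3=\mathrm{NOR}(B,g_1),\quad g_4=\mathrm{NOR}(g_2,g_3)$$
test whether $A=B$. Chaining $k-1$ copies gives a circuit whose output node $o$ computes the parity of $y_1,\dots,y_k$ or its complement. For $k=1$, take $o=y_1$. There are $6k-4$ nodes in total.

Form a graph by joining $y_j$ to $\bar y_j$, and each gate to its two inputs. Scan the input nodes first and then the gates in topological order, accepting a node if it has no accepted neighbor. This accepts whichever of $y_j,\bar y_j$ comes first. Regarding accepted inputs as true, it then accepts exactly the gates that evaluate to true.

**Step 2: A weighted tournament.** Use candidates $a,b$ and two candidates $s_f,t_f$ for each node $f$. This takes $12k-6$ candidates, and any others appear only in class 4 below. Give positive weights $w_e$ to the following edges, decreasing from each class to the next:

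1. The edges $t_f\to s_{f'}$ for all ordered pairs of adjacent nodes, together with $a\to s_o$ and $b\to t_o$.
2. The *node edges* $s_f\to t_f$, with inputs first and then gates in topological order.
3. The edge $t_o\to a$.
4. All remaining pairs. These point away from $a$ if they contain $a$, away from $b$ if they contain $b$ but not $a$, and arbitrarily otherwise.

All weights are distinct, except that the node edges of $y_j$ and $\bar y_j$ have equal weight. Assign the candidates to their roles so that the tie-breaking order prefers the edge of $y_j$.

Run ranked pairs with these $k$ ties resolved in any way. Class 1 is acyclic, so all its edges are locked.

Consider the node edge of $f$. If the edge of a neighbor $f'$ is locked, then the path $t_f\to s_{f'}\to t_{f'}\to s_f$ causes it to be rejected. Otherwise every path from $t_f$ stops at some $s_{f'}$ with $f'\ne f$, and the edge is locked. So the locked node edges are those of the accepted nodes in Step 1.

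If $o$ is accepted, the path $a\to s_o\to t_o$ causes $t_o\to a$ to be rejected. This is the only edge into $a$, so $a$ wins. If $o$ is not accepted, every path from $a$ stops at $s_o$, and $t_o\to a$ is locked. The path $b\to t_o\to a$ then causes $a\to b$ to be rejected. This is the only edge into $b$, so $b$ wins.

**Step 3: A distribution.** For an edge $e$, let $\sigma_e(x)=1$ if the ranking $x$ agrees with $e$, and $\sigma_e(x)=-1$ otherwise. Identifying nodes with their edges, put
$$\ell_j=\tfrac12(\sigma_{y_j}-\sigma_{\bar y_j}),\qquad\ell=(\ell_1,\dots,\ell_k).$$
The $2k$ input edges have disjoint endpoints. So under $u$, the $\ell_j$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

We claim that some $\varphi:\mathcal U\to\mathbb R$ satisfies
$$\mathbb E_u[\varphi\sigma_e]=w_e\ \text{ for every edge }e,\qquad\mathbb E_u[\varphi F(\ell)]=0\ \text{ for every function }F.$$
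By linear algebra, it suffices to show that any identity $\sum_ec_e\sigma_e=F(\ell)$ on $\mathcal U$ implies $\sum_ec_ew_e=0$.

If $e$ is not an input edge, compare two rankings that differ by an adjacent swap of its endpoints. Only $\sigma_e$ changes, so $c_e=0$. Next, take a ranking that agrees with both $y_j$ and $\bar y_j$ and has the endpoints of each adjacent. Swapping both pairs leaves $\ell$ unchanged, so $c_{y_j}+c_{\bar y_j}=0$. Since $w_{y_j}=w_{\bar y_j}$, the claim follows.

For small $\eta>0$, set $\mu_x=(1+\eta\varphi(x))/q$. Then $\mu\in\Pi$, its margins are $\eta w_e$, and $\ell$ has the same law under $\mu$ as under $u$.

**Step 4: The leakage.** Let $\chi(z)=1$ for $z\ge0$ and $\chi(z)=-1$ otherwise. By Step 2, $M_\mu(N)$ is $a$ or $b$ according to the sign of $\prod_j\chi\big(\sum_i\ell_j(X_i)\big)$. By independence, with a fixed choice of sign,
$$Q^x(a)=\frac12\pm\frac12\prod_{j=1}^k\mathbb E\,\chi(S+\ell_j(x))+O(e^{-\kappa n})$$
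for some $\kappa>0$, where $S+n-1$ is binomial with parameters $2n-2$ and $\frac12$. Candidates other than $a$ and $b$ win with exponentially small probability.

Put $\rho_l=\Pr(S=l)$. By symmetry of $S$, the expectation $\mathbb E\chi(S+l)$ equals $-\rho_0$, $\rho_0$ and $\rho_0+2\rho_1$ for $l=-1,0,1$ respectively. Stirling's formula gives $\rho_0\sim\rho_1\sim(\pi n)^{-1/2}$. So the product above is
$$(\pi n)^{-k/2}\Big(\prod_j(2\ell_j(x)+1)+o(1)\Big).$$
Every value of $\ell(x)$ in $\{-1,0,1\}^k$ occurs. Hence $\prod_j(2\ell_j(x)+1)$ has maximum $3^k$ and minimum $-3^{k-1}$, and
$$\delta_n(0,\mu)\sim\tfrac12(3^k+3^{k-1})(\pi n)^{-k/2}=2\cdot3^{k-1}(\pi n)^{-k/2}.\qquad∎$$

## Appendix C: Proof of Proposition 1

The rules in the proposition treat candidates symmetrically outside a Gaussian null set. So $D_a(e_x-u)$ is a number $\beta_r$ that depends only on the position $r$ of $a$ in $x$. In each case below, $\beta_1\ge\dots\ge\beta_m$. If $\beta_*$ is their median, then
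$$C=\max_{\sigma}\frac12\sum_r|\beta_r-\beta_{\sigma(r)}|=\sum_r|\beta_r-\beta_*|,\tag{6}$$
where $\sigma$ ranges over permutations. The triangle inequality gives the upper bound, and the reversal attains it.

**Positional rules.** Put $\tau^2=\sum_r(s_r-\bar s)^2/(m-1)$. Comparing covariances shows that the score vector of $G$ has the law of $\tau(Z-\bar Z\vec1)$, where $Z$ is standard normal in $\mathbb R^m$ and $\bar Z$ is the mean of its coordinates.

Let $I_a$ indicate that $Z_a$ is the largest coordinate. Then $\mathbb E[I_aZ_a]=E_m/m$. Since $I_a$ is independent of $\bar Z$, we get $\mathbb E[I_aZ_b]=-E_m/(m(m-1))$ for $b\ne a$. The derivative of $a$'s winning probability along a zero-sum score shift $y$ is therefore
$$\frac{\mathbb E[I_a\,Z\cdot y]}\tau=\frac{E_m\,y_a}{(m-1)\tau}.$$
Thus $\beta_r=E_m(s_r-\bar s)/((m-1)\tau)$, and (6) gives the formula.

For the minimum, write $s-\bar s\vec1=\sum_r(s_r-s_*)(e_r-\vec1/m)$. The triangle inequality gives
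$$|s-\bar s\vec1|\le\sqrt{\tfrac{m-1}m}\,\sum_r|s_r-s_*|.$$
For $m\ge3$, no two of the vectors $e_r-\vec1/m$ are parallel. So equality holds exactly when a single score differs from the median, which means plurality or veto.

**Three candidates.** For linearly independent forms $L_i$ on $\mathcal Z$, differentiating the Gaussian distribution function gives
$$\frac d{d\eta}\Big|_{0}\Pr\big(L_i(G+\eta v)>0\ \forall i\big)=\sum_i\frac{L_i(v)\,\Pr\big(L_j(G)>0\ \forall j\ne i\mid L_i(G)=0\big)}{\sqrt{2\pi\operatorname{Var}L_i(G)}}.\tag{7}$$
For two forms, the conditional probability is $\frac12$. For three forms with correlations $\rho_{ij}$, it is $\arccos(-\rho_i^*)/(2\pi)$, where
$$\rho_i^*=\frac{\rho_{jk}-\rho_{ij}\rho_{ik}}{\sqrt{(1-\rho_{ij}^2)(1-\rho_{ik}^2)}}.$$
All variances and correlations are those of a single uniform vote. Let $T_a$ be the linear form that counts first places of $a$, and $w_{ab}$ the margin of $a$ over $b$. By (6), $C=\beta_1-\beta_3$.

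*STV.* Candidate $a$ wins on the cone where $L_1=T_a-T_c$, $L_2=T_b-T_c$ and $L_3=w_{ab}$ are positive, and on its image under exchanging $b$ and $c$. The variances are $\frac23,\frac23,1$, with $\rho_{12}=\frac12$ and $\rho_{13}=-\rho_{23}=1/\sqrt6$. Hence
$$(\rho_1^*,\rho_2^*,\rho_3^*)=\big(-\sqrt{3/5},\ \sqrt{3/5},\ 4/5\big).$$
The $L_2$ terms of the two cones cancel in (7), leaving
$$(2\pi)^{3/2}D_a=\sqrt{3/2}\,\arccos\sqrt{3/5}\;(2T_a-T_b-T_c)+\arccos(-4/5)\,(w_{ab}+w_{ac}).$$
When $a$ is first, second or third, the two forms on the right take the values $(2,2)$, $(-1,0)$ and $(-1,-2)$. This gives $C_{\rm STV}$.

*Maximin.* Candidate $a$ wins when $w_{ab},w_{ac}>0$, or when there is a majority cycle in which $a$ suffers the weakest defeat. One cyclic cone is given by $L_1=w_{ca}$, $L_2=w_{ab}-w_{ca}$ and $L_3=w_{bc}-w_{ca}$, and the other by exchanging $b$ and $c$. The variances are $1,\frac83,\frac83$, with $\rho_{12}=\rho_{13}=-\sqrt{2/3}$ and $\rho_{23}=\frac12$. Hence
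$$(\rho_1^*,\rho_2^*,\rho_3^*)=\big(-1/2,\ -\sqrt{2/3},\ -\sqrt{2/3}\big).$$
Summing (7) over the three cones gives
$$\sqrt{2\pi}\,D_a=\Big(\frac12-\frac16+3\sqrt{3/8}\;\frac{\arccos\sqrt{2/3}}{2\pi}\Big)(w_{ab}+w_{ac}).$$
The last factor is $2$, $0$ or $-2$ according to the position of $a$. This gives $C_{\rm Maximin}$. ∎
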